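# Limits of product partition models for change point detection in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Bayesian model for change points gives independent priors to the parameters of different segments. We prove that no choice of these priors detects sparse changes at the optimal rate in high dimensions. For a change of size $\psi$ in one of $p$ Gaussian means, a Bonferroni combination of $M$ such Bayes factors has detection boundary $n\psi^2\asymp\sqrt{p/M}$, up to logarithmic factors. The minimax rate therefore requires nearly $p$ separate Bayes factors. For covariance matrices, when $\log p\gg(\log n)^3$, every such Bayes factor is asymptotically powerless, in the worst case, against the change of one variance by any fixed factor. This holds even if the location is known. The bounds extend to arbitrary segment-additive criteria, including penalized costs and kernel statistics. When $p$ grows faster than every power of $n$, these criteria need $\psi\ge n^{-1/4-o(1)}$, and the exponent is sharp.

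## 1 Introduction

A fault in one sensor among thousands, or a burst of volatility in one asset of a large portfolio, changes a single parameter of a high-dimensional distribution. The other parameters keep their unknown values. A method for such data should find the change whatever those values are.

Suppose that $X_t\sim N_p(\mu_t,\Sigma_t)$, $t=1,\dots,n$, are independent. The usual Bayesian treatment is the *product partition model* (PPM) of Barry and Hartigan (1992). It places a prior on segmentations and then draws the parameters of the segments independently. This independence underlies the recursions of Fearnhead (2006), Adams and MacKay (2007) and Xuan and Murphy (2007). The Bayes factor for a change after time $\tau$ against no change is
$$B_\tau=\frac{m_{1:\tau}(\mathbf X_{1:\tau})\,m_{\tau+1:n}(\mathbf X_{\tau+1:n})}{m_{1:n}(\mathbf X_{1:n})},\tag{1}$$
where each $m$ is a marginal likelihood. We allow the three priors to differ and to depend on $n$, $p$ and the size of the change.

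Kim, Lee and Lin (2024) take another route, building on Lee, Lin and Dunson (2021) and Lee, You and Lin (2024). They compute a separate Bayes factor for each coordinate or pair of coordinates, and report the maximum (mxPBF). When $p\ge n$ and $\log p=o(n)$, this modular procedure detects a standardized change of order $\sqrt{\log p/n}$ in one entry of the mean or covariance.

This leaves a basic question. Is modularization only a computational convenience, or does it achieve something that no prior in (1) can? Failure of conjugate priors would not settle the matter, because spike-and-slab, discrete and other non-conjugate priors can favor sparse differences between segments.

We answer the question for a larger class of procedures. Call a test *additive at $\tau$* if it has the form
$$\phi=I\{f(\mathbf X_{1:\tau})+g(\mathbf X_{\tau+1:n})>h(\mathbf X_{1:n})\},\tag{2}$$
where $f,g,h$ are measurable and real-valued, and $h$ is invariant under permutations of the observations. No smoothness or moment condition is imposed. The class contains thresholded versions of (1) under any parametric or nonparametric i.i.d. segment model. It also contains the split decisions of penalized methods with symmetric segment costs (Killick et al., 2012), and kernel and energy statistics (Arlot et al., 2019; Matteson and James, 2014). Thresholds may be fixed or taken from the exact permutation distribution.

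There are three main contributions. First, we determine how many Bayes factors are needed to reach a given rate for a change in mean (Theorem 2.1), and show that averaging over the location is no remedy (Theorem 2.2). Second, we find the exact exponent of the detection boundary for the whole class (2) in very high dimensions (Theorem 2.3). Third, we show that no PPM Bayes factor is uniformly consistent for a covariance change of fixed size, in a regime where mxPBF is consistent (Theorems 3.1 and 3.2).

The proofs share one idea. We perturb the two segments without changing $h$, and express the derivative of the power as a correlation between the test and the perturbation of the changed coordinate. The ranking of several perturbations by $f+g$ can be computed with little communication by two parties, each holding one segment. Such a ranking is nearly independent of the changed coordinate, so the correlation is small wherever the threshold lies. The independence step adapts the lower bound of Bar-Yossef et al. (2004) for approximating $\ell_\infty$ distances. The use of orthogonality to limit power functions is in the spirit of Janssen (2000).

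Sections 2 and 3 treat the mean and covariance structures. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

### 1.1 Notation

Throughout, $n\ge12$ is even and $p\ge4$. For a split $\tau$, put $\lambda_1=\tau/n$ and $\lambda_2=1-\lambda_1$. The vector $e_j$ is the $j$th coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. An average over $j=1,\dots,p$ is written $\operatorname{av}_j$. Positive constants $c,C$ may change from line to line.

An additive test is of *mean type* if $f,g,h$ depend only on the sample means of their arguments. It is of *covariance type* if they depend only on the corresponding sums $\sum_tX_tX_t^T$. For a null class $\mathcal N$ and an alternative class $\mathcal A$, define
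$$\operatorname{Adv}(\phi)=\inf_{P\in\mathcal A}\mathbb E_P\phi-\sup_{P\in\mathcal N}\mathbb E_P\phi .$$
Uniform consistency means $\operatorname{Adv}(\phi)\to1$. A coin toss has advantage zero.

## 2 Change point detection in mean structure

In this section $\Sigma_t=I_p$ and all mean vectors lie in $[-2\psi,2\psi]^p$. The class $\mathcal N$ consists of the laws with constant mean. The class $\mathcal A$ consists of the laws in which exactly one coordinate of the mean changes, by $\psi$ in absolute value, after time $n/2$. Lower bounds for these classes hold for all larger ones.

### 2.1 Testing the existence of change points in mean structure

For any priors on the mean vectors, the test $I\{B_\tau>c\}$ is of mean type. Consider a procedure that runs $M$ such tests and declares a change if any of them rejects.

**Theorem 2.1.** *(i) Let $\phi_1,\dots,\phi_M$ be additive tests of mean type, at arbitrary splits. Then*
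$$\Big(\inf_{P\in\mathcal A}\mathbb E_P\sum_i\phi_i\Big)^{1/2}\le\Big(\sup_{P\in\mathcal N}\mathbb E_P\sum_i\phi_i\Big)^{1/2}+C(1+n\psi^2)(\log p)^2\sqrt{\frac Mp}.$$

*(ii) Let $M\le p$, $\alpha\in(0,1/2)$ and $x=\log(M/\alpha)$. If $n\psi^2\ge C(\sqrt{px/M}+x)$, there are $M$ Bayes factor tests of mean type with $\sup_{\mathcal N}\mathbb E\sum_i\phi_i\le\alpha$ and $\inf_{\mathcal A}\mathbb E\max_i\phi_i\ge1-\alpha$.*

With $M=1$, the theorem says that no prior improves on the chi-squared test by more than a logarithmic factor. In particular, a change of fixed size is missed when $p/(\log p)^4\gg n^2$.

The unrestricted boundary for a change in one coordinate at a known location is $n\psi^2\asymp\log p$; see Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) for the general minimax theory. By part (i), reaching this boundary with a small expected number of false alarms requires
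$$M\ge cp/(\log p)^6 .$$
The mxPBF uses $p$ Bayes factors at each location, and its null error is controlled by a union bound. With known covariance, this number cannot be reduced by more than logarithmic factors, even if every Bayes factor may use all coordinates.

A Bayesian would average over locations instead of applying a union bound. The next result covers that procedure, with any calibration.

**Theorem 2.2.** *Let $\phi=I\{\sum_{\tau=1}^{n-1}w_\tau B_\tau>c\}$, with arbitrary $w_\tau\ge0$, arbitrary $c>0$, and arbitrary proper priors on the mean vectors. The denominator of $B_\tau$ is the same for all $\tau$. For $\psi\le1$,*
$$\operatorname{Adv}(\phi)\le C\{n^{11}(\log p)^8/p\}^{1/6}.$$

### 2.2 General segment models and costs

If each segment also has an unknown covariance, or an unknown distribution, then (1) no longer depends only on sample means. The same is true of robust and kernel costs.

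**Theorem 2.3.** *(i) There is an absolute constant $C$ with the following property. Let $\psi\le1$, let $1\le r\le\log n$ be an integer, and suppose $p\ge n^{Cr}$. Every test that is additive at $n/2$ satisfies*
$$\operatorname{Adv}(\phi)\le Cn^{1/(2r)}\big(\sqrt n\,\psi^2+r/\sqrt n\big).$$

*(ii) Let $\alpha\in(0,1/2)$ and $x=\log(p/\alpha)$. If $\psi^2\ge C(\sqrt{x/n}+x/n)$, some additive test has $\operatorname{Adv}(\phi)\ge1-2\alpha$.*

Suppose $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$. Then the boundary for the entire class (2) is $\psi=n^{-1/4+o(1)}$, whereas mxPBF attains $n^{-1/2+o(1)}$. Additivity thus squares the required sample size. If $\log p\ge C(\log n)^2$, the lower bound is $cn^{-1/4}$ with no logarithmic loss.

Losses of power in high dimensions are known for particular distance-based statistics (Zhu and Shao, 2021). Kim, Lee and Lin (2024) also observed weak performance of the energy method under rare signals. Theorem 2.3 applies to every kernel and every symmetric cost.

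## 3 Change point detection in covariance structure

Now $\mu_t=0$. Fix $\rho_0>1$, and let $1<\rho\le\rho_0$ and $n/3\le\tau\le2n/3$. All true covariance matrices are diagonal, with entries in $[1/\rho_0,2\rho_0]$. In $\mathcal N$ the covariance is constant. In $\mathcal A$ exactly one variance is divided by $\rho$ after time $\tau$.

The priors may be arbitrary distributions on all positive definite matrices. The resulting tests $I\{B_\tau>c\}$ are of covariance type.

### 3.1 Testing the existence of change points in covariance structure

**Theorem 3.1.** *There is a constant $C=C(\rho_0)$ with the following property. Let $r,k$ be positive integers with $Crk\le n$ and $\log p\ge Cr(k+\log n)$. Every test of covariance type that is additive at $\tau$ satisfies*
$$\operatorname{Adv}(\phi)\le C(\rho-1)\frac{r\,n^{1/r}}{\sqrt k}+\frac{Ck^3}{\sqrt n}.\tag{3}$$
*In particular, as $n\to\infty$, the supremum of $\operatorname{Adv}(\phi)$ over all priors and thresholds tends to zero in each of the following cases:*

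*(i) $\rho$ is fixed and $\log p/(\log n)^3\to\infty$;*

*(ii) $\rho-1\le n^{-\epsilon}$ and $p\ge n^{C_\epsilon}$, where $\epsilon>0$ is arbitrary and $C_\epsilon$ is sufficiently large.*

In the range $(\log n)^3\ll\log p\ll n$, mxPBF detects relative changes that tend to zero (Kim, Lee and Lin, 2024, Theorem 3.1). In the same range, no PPM Bayes factor uniformly detects a hundredfold change in one variance, even when given its location.

The closest conceptual precedent is the failure of independent priors in certain semiparametric problems (Robins and Ritov, 1997; Ritov et al., 2014). There the likelihood factorizes, and the posterior ignores a nuisance component. Here the posterior can use every entry of the data, and a different argument is needed.

### 3.2 Estimation of change points in covariance structure

Let $\Pi(\cdot\mid\mathbf X)$ be the posterior on segmentations in any PPM for zero-mean Gaussian data. The prior on the number and locations of change points is arbitrary.

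**Theorem 3.2.** *Fix $\rho>1$, let $\tau=n/2$, and suppose $\log p/(\log n)^3\to\infty$. Assume that $\inf_{P\in\mathcal N}\mathbb E_P\Pi(\text{no change}\mid\mathbf X)\to1$. Then there are $P_n\in\mathcal A$ and $w_n\to\infty$ such that*
$$\mathbb E_{P_n}\Pi\big(\text{exactly one change, within }w_n\text{ of }n/2\mid\mathbf X\big)\to0 .$$

When $\log p=o(n)$, a localization error of $O_P(1)$ is attainable in this problem. One identifies the changed coordinate by a maximum statistic and applies a univariate estimator. By Theorem 3.2, no PPM posterior combines this accuracy with consistency under the null.

## 4 Discussion

The obstruction is independence across segments, the property that makes the usual dynamic programming recursions possible. The mxPBF avoids it by taking a maximum of many additive statistics. Priors that tie the segments together, for example through coordinatewise change indicators (Bardwell and Fearnhead, 2017), also fall outside (2). Our results do not say that all Bayesian methods fail.

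The results concern the worst case over the unknown baseline. The proofs use baselines with independent uniform coordinates, so the failure is not confined to exceptional parameter values. They do not apply when the baseline is known to be sparse.

Some questions remain open. The power of $n$ in Theorem 2.2 and the condition $\log p\gg(\log n)^3$ are unlikely to be sharp. Also, Theorems 2.3 and 3.1 concern the split at the true location, and Theorem 3.2 a slowly growing neighborhood of it. They do not exclude detection through a combination of distant, incorrect segmentations.

## Appendix A. Proofs of main results

We use three published results, besides standard moment and information inequalities.

* **(F1)** (Nisan, 1993.) Two parties sharing random coins can compare two $b$-bit integers, with error probability at most $\delta\le1/3$, by exchanging $O(\log(b/\delta))$ bits.
* **(F2)** (Ball, 1993.) A convex set $K\subset\mathbb R^d$ has standard Gaussian surface area at most $4d^{1/4}$. Applying this to the inner parallel sets, the points of $K$ within distance $\epsilon$ of $K^c$ have Gaussian measure at most $4\epsilon d^{1/4}$.
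* **(F3)** (Birgé, 2001, Lemma 8.1.) If $W\sim\chi^2_d(\lambda)$, each of the events $W\ge d+\lambda+2\sqrt{(d+2\lambda)x}+2x$ and $W\le d+\lambda-2\sqrt{(d+2\lambda)x}$ has probability at most $e^{-x}$.

### A.1 Three lemmas

Let $(P_\eta)$ and $(P'_\eta)$ be families of laws indexed by a real parameter. Under $\mathbb P_0$, the columns $z_i=(w_i,x_i,y_i)$, $i\le p$, are independent. Each is generated by drawing $(\eta_i,w_i)\sim\nu$ and then, independently, $x_i\sim P_{\eta_i}$ and $y_i\sim P'_{\eta_i}$.

Under $\mathbb P_j$ only column $j$ is different. We draw $(\eta',\eta'',w_j)\sim Q$ and then, independently, $x_j\sim P_{\eta'}$ and $y_j\sim P'_{\eta''}$. Put $\eta^{(l)}=\eta'+(l/N)(\eta''-\eta')$ for $0\le l\le N$. Assume the following, with $\Lambda,D\ge1$.

* **(B1)** $\mathrm{TV}(P_{\eta^{(l)}},P_{\eta^{(l+1)}})\le1/4$ for all $l<N$, and likewise for $P'$.
* **(B2)** $Q\{(\eta^{(l)},w_j)\in E\}\le\Lambda\nu(E)+\gamma$ for all $l$ and all measurable $E$.
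* **(B3)** For some law $P_*$, both $\mathbb E_\nu\mathrm{KL}(P_\eta\|P_*)$ and $\mathbb E_Q\mathrm{KL}(P_{\eta'}\|P_*)$ are at most $D$.

**Lemma A.1.** *Let $R$ be the ranking of $m\ge2$ real numbers $F_a(x,w)+G_a(y,w)$, $a\le m$, with ties broken in a fixed order. Then*
$$\operatorname{av}_jH^2\big(\mathbb P_j^{(R,z_j)},\ \mathbb P_0^R\otimes\mathbb P_j^{z_j}\big)\le CN^2\Big\{\frac{\Lambda m\log^2(pmD)}p+\gamma\Big\}.\tag{4}$$

*Proof.* **Step 1: the ranking needs little communication.** One party holds $(x,w)$ and the other holds $(y,w)$. Comparing items $a$ and $a'$ means comparing $A=F_a-F_{a'}$ with $B=G_{a'}-G_a$.

Given $w$, cut the line at the $1/L,\dots,(L-1)/L$ quantiles of $A$ under $x\sim P_*^{\otimes p}$. This gives fewer than $2L$ cells. Each is a singleton or an open interval of probability at most $1/L$. The cell indices of $A$ and $B$ determine the comparison, except on the event $E$ that both lie in the same open interval.

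If $x$ is replaced by an independent draw from $P_*^{\otimes p}$, then $E$ has probability at most $1/L$. By (B3), the divergence of the original joint law from this modified law is at most $pD$. Data processing gives
$$\mathbb P_j(E)\le(pD+\log2)/\log L,\qquad 0\le j\le p .$$
Take $L=\lceil\exp(m^2p^2D)\rceil$. Then, with probability at least $1-2/p$, all comparisons are determined by the cell indices.

Run merge sort, using (F1) on these indices. This gives a protocol with a transcript of at most $b=Cm\log^2(pmD)$ bits. Its output equals $R$ with probability at least $1-C/p$ under every $\mathbb P_j$, $0\le j\le p$.

It suffices to prove (4) for the transcript, with the coins fixed. Indeed, data processing and convexity pass the bound to the output, and replacing the output by $R$ costs $C/p$.

**Step 2: the transcript hardly depends on column $j$.** Condition on $\mathcal H_j=(\eta_i,w_i)_{i\ne j}$ and on $w_j$. Let $\mathsf T_{u,v}$ be the law of the transcript when $(x_j,y_j)=(u,v)$. The remaining inputs of the two parties are conditionally independent. The inputs producing a given transcript $\sigma$ form a product set. Hence $\mathsf T_{u,v}(\sigma)=A_u(\sigma)B_v(\sigma)$ for nonnegative functions $A_u,B_v$.

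From $A_u+A_{u'}\ge2\sqrt{A_uA_{u'}}$ we obtain the inequality of Bar-Yossef et al. (2004),
$$H^2(\mathsf T_{u,v},\mathsf T_{u,v'})+H^2(\mathsf T_{u',v},\mathsf T_{u',v'})\le2H^2(\mathsf T_{u,v'},\mathsf T_{u',v}).\tag{5}$$

Let $\mathsf T_\eta$ be the average of $\mathsf T_{u,v}$ over $(u,v)\sim P_\eta\otimes P'_\eta$. Define $\varepsilon_j(\eta,w_j)=\mathbb EH^2(\mathsf T_{u,v},\mathsf T_\eta)$, where the expectation is over these $(u,v)$ and over $\mathcal H_j$. Under $\mathbb P_0$, the pairs $(x_j,y_j)$ are independent given all the $(\eta_i,w_i)$. Their conditional mutual informations with the transcript therefore sum to at most $b$. Since $H^2\le\mathrm{KL}$,
$$\sum_j\int\varepsilon_j\,d\nu\le b .$$

By (B1), the laws $P_\eta\otimes P'_\eta$ at consecutive points $\eta^{(l)}$ share mass at least $1/2$. Integrating the triangle inequality over this common mass gives
$$\mathbb E_{\mathcal H_j}H^2(\mathsf T_{\eta^{(l)}},\mathsf T_{\eta^{(l+1)}})\le4\varepsilon_j(\eta^{(l)},w_j)+4\varepsilon_j(\eta^{(l+1)},w_j).$$

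Draw $(\eta',\eta'',w_j)\sim Q$. Then draw, independently, $(u,v')\sim P_{\eta'}\otimes P'_{\eta'}$ and $(u',v)\sim P_{\eta''}\otimes P'_{\eta''}$. Join $\mathsf T_{u,v'}$ to $\mathsf T_{u',v}$ through $\mathsf T_{\eta^{(0)}},\dots,\mathsf T_{\eta^{(N)}}$. By (5), Cauchy–Schwarz and (B2),
$$\operatorname{av}_j\mathbb EH^2(\mathsf T_{u,v},\mathsf T_{u,v'})\le CN\sum_{l=0}^N\operatorname{av}_j\mathbb E_Q\,\varepsilon_j(\eta^{(l)},w_j)\le CN^2(\Lambda b/p+\gamma).$$
By convexity, the same bound holds for the laws $\overline{\mathsf T}_{w_j,u,v}$ obtained by averaging out $\mathcal H_j$.

Let $\mathsf T_0^*$ be the unconditional law of the transcript under $\mathbb P_0$. Since the $z_j$ are independent, the mutual information argument also gives $\sum_j\mathbb E_0H^2(\overline{\mathsf T}_{z_j},\mathsf T_0^*)\le b$. By (B2) with $l=0$,
$$\operatorname{av}_j\mathbb EH^2(\overline{\mathsf T}_{w_j,u,v'},\mathsf T_0^*)\le\Lambda b/p+2\gamma .$$
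Finally, $(w_j,u,v)$ has the law of $z_j$ under $\mathbb P_j$. The triangle inequality proves (4). ∎

The next two lemmas pass from rankings to tests with an arbitrary data-dependent threshold.

**Lemma A.2.** *Let $a>0$, $|t_1|,|t_2|\le a$ and $0\le\sigma_0\le1\le\sigma_1,\sigma_2$. Under $\mathbb P_j$, let $\theta$ have independent coordinates, with $\theta_j$ uniform on $[-a,a]$ and the others uniform on $[-2a,2a]$. Let $\xi_0,\xi_1,\xi_2,v$ be independent $N_p(0,I_p)$ vectors, independent of $\theta$, and put*
$$x=\theta+t_1e_j+\sigma_0\xi_0+\sigma_1\xi_1,\qquad y=\theta+t_2e_j+\sigma_0\xi_0+\sigma_2\xi_2 .$$
*For $\phi=I\{F(x,v)+G(y,v)>h(x,y)\}$, define $\Phi=\mathbb E(\phi\mid x,y)$ and $\kappa=\mathbb E(\phi v_j\mid x,y)$. Then, with $0/0=0$,*
$$\operatorname{av}_j\mathbb E_j(\kappa_+^2/\Phi)\le C(1+a)^2(\log p)^4/p .$$

*Proof.* Put $J=\kappa_+^2/\Phi$. Cauchy–Schwarz gives $J\le\mathbb E(\phi v_j^2\mid x,y)\le1$, so we may assume $a^2\le p$.

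Fix $u\in[1/p,1]$ and let $m=\lceil256\log p/u\rceil$. Rank $m$ independent copies of $v$ by $F(x,v)+G(y,v)$. Let $E$ be the event that, for some $1\le l\le m$, the $j$th coordinates of the top $l$ copies sum to at least $4\sqrt{l\log p}$.

Condition on $(x,y)$ with $J\ge u$. Splitting at $v_j^2=8\log p$ gives $\mathbb E\phi v_j^2\le8\Phi\log p+1/(2p)$. Since $\mathbb E\phi v_j^2\ge1/p$, it follows that $\mathbb E\phi v_j^2\le16\Phi\log p$.

The copies with $\phi=1$ form a top segment of the ranking. By Chebyshev's inequality, their $j$th coordinates sum to less than $m\kappa/2$ with probability at most $64\log p/(mJ)\le1/4$. By Markov's inequality, there are more than $4m\Phi$ of them with probability at most $1/4$. Outside these events, their sum divided by the square root of their number is at least $\sqrt{mJ}/4\ge4\sqrt{\log p}$. Hence $\mathbb P_j(J\ge u)\le2\mathbb P_j(E)$.

Apply Lemma A.1 with $\eta=\theta+\sigma_0\xi_0$, and with $w_i$ the $i$th coordinates of the copies. We can take $N=\lceil4a\rceil$, $\Lambda=2$, $\gamma=0$ and $D=C(1+a^2)$. Under the product law in (4), the ranking is independent of $w_j$, so $E$ has probability at most $mp^{-8}$. Since $P(E)\le2Q(E)+2H^2(P,Q)$ for any two laws,
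$$\operatorname{av}_j\mathbb P_j(J\ge u)\le\frac{C(1+a)^2(\log p)^3}{pu}.$$
Integrate over $u\in[1/p,1]$ and add $1/p$. ∎

For the last lemma, let $\mathbb P_0,\dots,\mathbb P_p$ be laws of a matrix $Z$. Assume that the law of its column $z_j$ under $\mathbb P_j$ is the same for all $j\ge1$, and let $z$ have this law. Let $\omega$ be an independent random perturbation, which includes a uniform variable used to break ties. Let $T(Z,\omega)$ and $s(\omega,z)$ be real-valued.

**Lemma A.3.** *Let $r\ge1$ be an integer and $\sigma,\delta>0$. Let $R$ rank $T(Z,\omega_0),\dots,T(Z,\omega_{2r})$, for independent copies of $\omega$. Assume that*

*(a) $\|s(\omega,z)\|_{4r}\le\sigma$;*

*(b) $\|\mathbb E_\omega\{A(\omega)s(\omega,z)\}\|_{2r}\le\sigma\delta$ for every fixed function $0\le A\le1$;*

*(c) the left side of (4), computed given $\omega_0,\dots,\omega_{2r}$, has expectation at most $\delta^{4r}$.*

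*Then*
$$\operatorname{av}_j\mathbb E_j\sup_h\big|\mathbb E_\omega[I\{T(Z,\omega)>h\}s(\omega,z_j)]\big|\le3\sigma\delta^{r/(r+1)}.$$

*Proof.* Given $Z$, let $U(\omega)$ be the quantile of $\omega$ in the ordering by $T$. It is uniform on $[0,1]$. Define
$$\kappa(u)=\mathbb E_\omega[I\{U>u\}s],\qquad\kappa^*=\max_u|\kappa(u)|,\qquad S^2=\mathbb E_\omega s^2,\qquad Y=\int_0^1\kappa(u)^{2r}du .$$
The supremum in the lemma is at most $\kappa^*$.

We have $\kappa^*\le S$ and $|\kappa(u)-\kappa(u')|\le S\sqrt{|u-u'|}$. Thus $|\kappa|\ge\kappa^*/2$ on an interval of length $(\kappa^*/2S)^2$. This gives $\kappa^*\le2(S^2Y)^{1/(2r+2)}$. Including the average over $j$ in $\mathbb E$, Jensen's inequality and Cauchy–Schwarz yield
$$\mathbb E\kappa^*\le2(\sigma^2\,\mathbb EY)^{1/(2r+2)} .$$

Expanding the power in $Y$ gives
$$\mathbb EY=\mathbb E\Big[I\{\omega_0\text{ is ranked lowest}\}\prod_{i=1}^{2r}s(\omega_i,z_j)\Big].$$
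Now compute the ranking from an independent matrix $Z^0\sim\mathbb P_0$ instead of $Z$. By (c), the conditional probability that $\omega_0$ is lowest, given $z_j$ and the perturbations, changes by at most $\delta^{2r}$ in $L^2$. By (a), the product has $L^2$ norm at most $\sigma^{2r}$. The expectation therefore changes by at most $(\sigma\delta)^{2r}$.

After the replacement, condition on $(Z^0,\omega_0)$ and apply (b) to the indicator that $\omega$ ranks above $\omega_0$. The new expectation is at most $(\sigma\delta)^{2r}$. Hence $\mathbb EY\le2(\sigma\delta)^{2r}$, which proves the claim. ∎

### A.2 Proofs of theorems in Section 2

For $j\le p$, draw the baseline $\theta$ with independent coordinates: $\theta_j$ is uniform on $[-\psi,\psi]$ and the others are uniform on $[-2\psi,2\psi]$. Let $\mathbb P_{j,t}$ be the law of the data with mean $\theta+te_j$ up to time $n/2$ and mean $\theta-te_j$ afterwards. Then $\mathbb P_{j,0}$ is a mixture over $\mathcal N$, and $\mathbb P_{j,\psi/2}$ is a mixture over $\mathcal A$.

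**Proof of Theorem 2.1.** (i) Consider one test $\phi$, with split $\tau$. Given $\theta$, the two sample means have expectations $\theta+\lambda_2c_\tau te_j$ and $\theta-\lambda_1c_\tau te_j$, where $c_\tau=1/\max(\lambda_1,\lambda_2)\le2$. We can therefore write
$$\sqrt n\,\bar X_{1:\tau}=x+\lambda_2v,\qquad\sqrt n\,\bar X_{\tau+1:n}=y-\lambda_1v,$$
where $x,y,v$ are as in Lemma A.2, with
$$a=\sqrt n\,\psi,\qquad\sigma_0^2=\lambda_1\lambda_2,\qquad\sigma_1^2=\lambda_1^{-1}-\lambda_2,\qquad\sigma_2^2=\lambda_2^{-1}-\lambda_1 .$$
Given $\theta$, these choices give variances $1/\lambda_1$ and $1/\lambda_2$, and zero covariance. Also $\sigma_1,\sigma_2\ge1$.

The pooled mean is a function of $\lambda_1x+\lambda_2y$, so $\phi$ has the form required in the lemma. Increasing $t$ is equivalent to shifting $v$ in the direction $e_j$. Hence
$$\frac d{dt}\mathbb E_{j,t}\phi=c_\tau\sqrt n\,\mathbb E_{j,t}\kappa\le2\sqrt n\,\mathbb E_{j,t}\kappa_+ .$$
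Put $\beta(t)=\operatorname{av}_j\mathbb E_{j,t}\sum_i\phi_i$. By Cauchy–Schwarz and Lemma A.2,
$$\beta'(t)\le C\sqrt n\,(1+a)(\log p)^2\sqrt{M\beta(t)/p}.$$
Integrating over $0\le t\le\psi/2$ gives $\sqrt{\beta(\psi/2)}\le\sqrt{\beta(0)}+Ca(1+a)(\log p)^2\sqrt{M/p}$. This proves (i).

(ii) Divide the coordinates into $M$ blocks of size at most $\lceil p/M\rceil$. For each block, use flat priors on its means and a point mass for the other means. The Bayes factor at $n/2$ is an increasing function of $(n/4)\|\bar X_{1:n/2}-\bar X_{n/2+1:n}\|^2$, restricted to the block. This statistic is central chi-squared under the null. It has noncentrality $n\psi^2/4$ in the changed block. Apply (F3). ∎

**Proof of Theorem 2.2.** Let $S_\tau=\sum_{t\le\tau}X_t$. After common factors are cancelled, the test rejects when
$$G=\sum_\tau w_\tau\exp\{f_\tau(S_\tau)+g_\tau(S_n-S_\tau)\}>h(S_n).$$
Here $f_\tau$ and $g_\tau$ are logarithms of Laplace transforms, so they are smooth and convex. Given $S_n$, the function $G$ is convex, and the acceptance set $K$ is convex in the centered data. The gradient of $G$ in $S_\tau$ is $q_\tau N_\tau$, where $q_\tau\ge0$ and
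$$N_\tau=\nabla f_\tau(S_\tau)-\nabla g_\tau(S_n-S_\tau).$$

Couple $\mathbf X^0\sim\mathbb P_{j,0}$ and $\mathbf X\sim\mathbb P_{j,\psi/2}$ by using the same baseline and noise. Then $S_n=S_n^0$, and $S_\tau=S^0_\tau+b_\tau e_j$ with $0\le b_\tau\le n$. Given $S_n$, the centered null data are standard Gaussian in dimension $(n-1)p$. By (F2), they lie in $K$ within distance $\epsilon$ of $K^c$ with probability at most $4\epsilon(np)^{1/4}$.

Suppose that they lie deeper in $K$ while $\mathbf X$ is rejected. Evaluate $q_\tau$ and $N_\tau$ at $\mathbf X$. Move each $S^0_\tau$ a distance $\epsilon/(2\sqrt n)$ in the direction $N_\tau$. This moves the data by at most $\epsilon$, so the resulting point $\mathbf X'$ is accepted. Convexity gives
$$0>G(\mathbf X')-G(\mathbf X)\ge\sum_\tau q_\tau\Big(\frac{\epsilon\|N_\tau\|}{2\sqrt n}-b_\tau N_{\tau j}\Big).$$
Thus $N_{\tau j}>\epsilon\|N_\tau\|/(2n^{3/2})$ for some $\tau$.

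Apply Lemma A.2 to $I\{\langle N_\tau,v\rangle>0\}$, with $\sigma_0=0$ and with $x,y$ equal to $\sqrt n$ times the two sample means. For $N_\tau\ne0$ we have $\Phi=1/2$ and $\kappa=N_{\tau j}/(\sqrt{2\pi}\|N_\tau\|)$. Markov's inequality and a union bound over $\tau$ now give
$$\operatorname{Adv}(\phi)\le4\epsilon(np)^{1/4}+\frac{Cn^5(\log p)^4}{p\epsilon^2}.$$
Optimizing over $\epsilon$ completes the proof. ∎

**Proof of Theorem 2.3.** For (ii), take $f=g=0$ and reject for large values of $\max_j\sum_t(X_{tj}-\bar X_j)^2$. Each sum is $\chi^2_{n-1}$ under the null. The changed coordinate has noncentrality $n\psi^2/4$. Apply (F3) and a union bound.

For (i), put $k=\min(\lceil r/\psi^2\rceil,\lfloor n/4\rfloor)$ and $q=k/n$. Then $k\ge r$ and $q\le1/4$. Pair row $i$ of the data matrix $Z$ with row $n/2+i$. Let $\omega$ consist of independent variables $\epsilon_i$, $i\le n/2$, equal to $1,-1,0$ with probabilities $q,q,1-2q$.

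Let $Z^\omega$ result from swapping the pairs with $\epsilon_i=-1$. This leaves $h$ unchanged. Let $T(Z,\omega)$ be the value of $f+g$ at $Z^\omega$. Under $\mathbb P_{j,t}$, $0\le t\le\psi$, define
$$d_i=Z_{ij}-Z_{n/2+i,j}\sim N(2t,2),\qquad s=\sum_i\epsilon_i(d_i-2t).$$

**Step 1: the correlation with $s$ is small.** We verify Lemma A.3 with $\sigma=C\sqrt{rk}$ and $\delta=n^{-1/2}$.

Given $\omega$, the variable $s$ is Gaussian with variance $2\sum_i\epsilon_i^2$, and $\sum_i\epsilon_i^2$ is binomial with mean $k\ge r$. This gives (a). Bessel's inequality gives $\sum_i(\mathbb E A\epsilon_i)^2\le2q$, which implies (b).

For (c), condition on the $m=2r+1$ perturbations. Let $K$ be the number of pairs with $\epsilon_i\neq0$ in at least one of them. In Lemma A.1, let $w$ consist of these $2K$ rows, and let $x,y$ be the remaining rows of the two segments. Take $\eta$ to be the column mean. Conditions (B1) and (B3) hold with $N\le C\sqrt n$ and $D=Cn$.

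The likelihood ratio of $(\eta^{(l)},w_j)$ with respect to $\nu$ has $Q$-expectation at most $2e^{8K\psi^2}$. By Markov's inequality, (B2) holds with $\Lambda=\sqrt p$ and $\gamma=2e^{8K\psi^2}/\sqrt p$. Moreover,
$$\mathbb Ee^{8K\psi^2}\le e^{Cmk\psi^2}\le e^{Cr^2}\le n^{Cr}.$$
Thus (c) holds once the constant in the assumption on $p$ is large enough. We conclude that
$$\operatorname{av}_j|\mathbb E_{j,t}\{\phi(Z^\omega)s\}|\le C\sqrt{rk}\;n^{-r/(2r+2)}.\tag{6}$$

**Step 2: this correlation controls the power.** Let $\varphi_\pm$ be the $N(\pm2t,2)$ densities, and let a dot denote differentiation in $t$. After swapping, the differences $d_i'$ in column $j$ are independent with density $\varphi=(1-q)\varphi_++q\varphi_-$. The pair sums and the other columns of $Z^\omega$ are independent of $(\omega,d)$, and their law does not depend on $t$.

Direct calculation gives
$$\mathbb E\{\epsilon_i(d_i-2t)\mid d_i'\}=q\,\frac{\dot\varphi_+-\dot\varphi_-}{\varphi}(d_i'),\qquad\dot\varphi=\frac{1-2q}2(\dot\varphi_+-\dot\varphi_-)+\frac{\dot\varphi_++\dot\varphi_-}2 .$$
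With $u=(\dot\varphi_++\dot\varphi_-)/(2\varphi)$, it follows that
$$\frac d{dt}\mathbb E_{j,t}\phi(Z^\omega)=\frac{1-2q}{2q}\,\mathbb E_{j,t}\{\phi(Z^\omega)s\}+\mathbb E_{j,t}\Big\{\phi(Z^\omega)\sum_iu(d_i')\Big\}.\tag{7}$$
The variables $u(d_i')$ are independent and centered. Since $\varphi\ge3\varphi_+/4$,
$$|u(d)|\le|(d-2t)-(d+2t)e^{-2td}|\le Ct(1+d^2)e^{2|d|}.$$
The last term of (7) is therefore at most $Ct\sqrt n$.

Integrate (7) from $0$ to $t_*=\psi/(2-4q)\le\psi$. At $t=0$, the law of $Z^\omega$ is $\mathbb P_{j,0}$. At $t_*$, the density $\varphi$ is a mixture of $N(\psi+\Delta,2)$ laws with $\mathbb E\Delta=0$ and $|\Delta|\le3\psi$. Its chi-squared divergence from $N(\psi,2)$ is $\mathbb Ee^{\Delta\Delta'/2}-1\le C\psi^4$, where $\Delta'$ is an independent copy of $\Delta$. So the law of $Z^\omega$ is within $C\sqrt n\,\psi^2$ of $\mathbb P_{j,\psi/2}$ in total variation.

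Together with (6), this gives
$$\operatorname{Adv}(\phi)\le C\psi\sqrt{rn/k}\;n^{1/(2r+2)}+C\sqrt n\,\psi^2 .$$
Finally, $\psi\sqrt{rn/k}\le C(\sqrt n\,\psi^2+\sqrt r\,\psi)\le C(\sqrt n\,\psi^2+r/\sqrt n)$. ∎

### A.3 Proofs of theorems in Section 3

**Proof of Theorem 3.1.** Constants may depend on $\rho_0$. Put $n_1=\tau$, $n_2=n-\tau$ and $t_*=(\rho-1)/(\lambda_2+\rho\lambda_1)\le\rho-1$.

For $0\le t\le t_*$, define $\mathbb P_{j,t}$ as follows. The columns $i\ne j$ have independent variances, constant in time and uniform on $[1/\rho_0,2\rho_0]$. Column $j$ has variances
$$\theta_1=\theta(1+\lambda_2t),\qquad\theta_2=\theta(1-\lambda_1t)$$
in the two segments, where $\theta$ is uniform on $[1,2]$. Then $\mathbb P_{j,0}$ is a mixture over $\mathcal N$, and $\mathbb P_{j,t_*}$ is a mixture over $\mathcal A$.

**Step 1: a rotation with small correlation.** Write $X$ and $Y$ for the two segments of the data matrix $Z$. Let $\omega=(U,V)$, where $U\in\mathbb R^{n_1\times k}$ and $V\in\mathbb R^{n_2\times k}$ are independent, uniformly distributed orthonormal frames. Define $Z^\omega$ by the replacement
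$$(U^TX,\ V^TY)\longmapsto\Big(\frac{U^TX+V^TY}{\sqrt2},\ \frac{V^TY-U^TX}{\sqrt2}\Big),$$
leaving the components orthogonal to $U$ and $V$ unchanged. This preserves $Z^TZ$, and hence $h$.

Let $T(Z,\omega)$ be the value of $f+g$ at $Z^\omega$, and put
$$s=X_{\cdot j}^TUV^TY_{\cdot j}.$$
We verify Lemma A.3 with $\sigma=Cr\sqrt k$ and $\delta=1/n$.

For a fixed matrix $B$, Gaussian hypercontractivity gives $\|X_{\cdot j}^TBY_{\cdot j}\|_{4r}\le Cr\|B\|_F$. Since $\|UV^T\|_F=\sqrt k$, this gives (a). The entries of $UV^T$ are centered and uncorrelated, with variance $k/(n_1n_2)$. Bessel's inequality gives $\|\mathbb E(A\,UV^T)\|_F^2\le k/(n_1n_2)$, and (b) follows.

For (c), condition on the $2r+1$ perturbations. In each segment, choose a subspace of dimension $K=(2r+1)k$ containing all the frames. In Lemma A.1, let $w_i\in\mathbb R^{2K}$ be the coordinates of column $i$ in these subspaces. Let $x_i,y_i$ be its coordinates in their orthogonal complements, and take $\eta$ to be the variance. Conditions (B1) and (B3) hold with $N\le C\sqrt n$ and $D=Cn$.

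The likelihood ratio of $(\eta^{(l)},w_j)$ with respect to $\nu$ is at most $\exp\{C(K+\|w_j\|^2)\}$. Since $\log p$ exceeds a large multiple of $K$, a chi-squared tail bound gives (B2) with $\Lambda=\sqrt p$ and $\gamma=p^{-c}$. Since $\log p$ also exceeds a large multiple of $r\log n$, (c) follows. Thus
$$\operatorname{av}_j\mathbb E_{j,t}\big|\mathbb E_\omega\{\phi(Z^\omega)s\}\big|\le Cr\sqrt k\;n^{-r/(r+1)}.\tag{8}$$

**Step 2: this correlation controls the power.** Fix $j$ and condition on $(\theta_1,\theta_2)$. By rotational invariance, the rejection probability given column $j$ is a function $\Phi(\|X_{\cdot j}\|^2,\|Y_{\cdot j}\|^2)\in[0,1]$. Extend $\Phi$ by zero to $\mathbb R^2$, and define
$$\Psi(u_1,u_2)=\mathbb E\Phi(\theta_1\chi^2_{n_1-k}+u_1,\ \theta_2\chi^2_{n_2-k}+u_2),$$
with independent chi-squared variables. Subscripts on $\Psi$ denote derivatives in $u$.

Derivatives of order $d\le3$ are uniformly $O(n^{-d/2})$. To see this, write each chi-squared variable as a sum of three with comparable degrees of freedom. Each summand has a density whose derivative has $L^1$ norm $O(n^{-1/2})$.

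Call an expression *negligible* if it is $O(k^3/\sqrt n)$ plus a bounded number of terms $n\,c(\theta_1,\theta_2)\Psi_{ab}(0)$, where $c$ and its gradient are $O(k)$. Step 3 shows that such expressions have small integrals.

Put $W=(\|U^TX_{\cdot j}\|^2+\|V^TY_{\cdot j}\|^2)/2$. The two rotated parts of column $j$ have squared norms $W+s$ and $W-s$. Given $\omega$, the law of the other columns is unchanged by the rotation. Therefore
$$\mathbb E\{\phi(Z^\omega)s\}=\mathbb E\{\Psi(W+s,W-s)s\}.$$
The pairs $(W,s)$ and $(W,-s)$ have the same law, and $|s|\le W$. Also
$$\mathbb Es^2=k\theta_1\theta_2,\qquad\mathbb Es^2W=\tfrac12k(k+2)\theta_1\theta_2(\theta_1+\theta_2).$$
A second-order Taylor expansion, whose remainder is $O(n^{-3/2}\mathbb EW^4)$, gives
$$\frac n{k\theta_1\theta_2}\mathbb E\{\phi(Z^\omega)s\}=n\{\Psi_1(0)-\Psi_2(0)\}+\text{negligible}.\tag{9}$$

Let $g_{d,\vartheta}$ be the density of $\vartheta\chi^2_d$. Comparing Laplace transforms shows that
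$$\partial_\vartheta g_{d,\vartheta}=-d\,g'_{d+2,\vartheta}.\tag{10}$$
Let $\beta(\theta_1,\theta_2)=\mathbb E\Phi(\theta_1\chi^2_{n_1},\theta_2\chi^2_{n_2})$ be the power. By (10) and Taylor's formula,
$$\partial_{\theta_1}\beta=n_1\mathbb E\Psi_1(\theta_1\chi^2_{k+2},\theta_2\chi^2_k)=n_1\Psi_1(0)+\text{negligible},$$
and similarly for $\theta_2$. Along our path, $\partial_t=\theta(\lambda_2\partial_{\theta_1}-\lambda_1\partial_{\theta_2})$. Combining this with (9),
$$\partial_t\beta=\frac{\theta\lambda_1\lambda_2}{\theta_1\theta_2}\cdot\frac nk\,\mathbb E\{\phi(Z^\omega)s\}+\text{negligible}.\tag{11}$$

**Step 3: integration.** Using (10) and the bound on third derivatives once more,
$$\partial_{\theta_a}\{\Psi_b(0)\}=(n_a-k)\,\mathbb E\Psi_{ab}(\theta_a\chi_2^2\,e_a)=(n_a-k)\Psi_{ab}(0)+O(n^{-1/2}).$$
The map $(\theta,t)\mapsto(\theta_1,\theta_2)$ sends $[1,2]\times[0,t_*]$ onto a quadrilateral of bounded perimeter. Its absolute Jacobian is $\theta=\lambda_1\theta_1+\lambda_2\theta_2$. Integrate by parts on this quadrilateral and use $\Psi_b(0)=O(n^{-1/2})$. This shows that every negligible expression has integral $O(k^3/\sqrt n)$ with respect to $d\theta\,dt$.

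Integrating (11) and applying (8) gives
$$\operatorname{av}_j\big(\mathbb E_{j,t_*}\phi-\mathbb E_{j,0}\phi\big)\le C(\rho-1)\frac{r\,n^{1/(r+1)}}{\sqrt k}+\frac{Ck^3}{\sqrt n},\tag{12}$$
which implies (3).

For case (i), take $r=\lceil\log n\rceil$ and $k=\min\{r^3,\lfloor\log p/(2Cr)\rfloor\}$, so that $k/r^2\to\infty$. For case (ii), take $k=1$ and a fixed $r>1/\epsilon$. ∎

**Proof of Theorem 3.2.** Let $\overline{\mathbb P}_\tau=\operatorname{av}_j\mathbb P_{j,t_*}$ be the mixture constructed above for a change after $\tau$. Fix $w\ge1$ and $\epsilon>0$. For $|\tau-n/2|\le w$, consider
$$\phi_\tau=I\big\{\Pi(\text{one change, at }\tau\mid\mathbf X)>\epsilon\,\Pi(\text{no change}\mid\mathbf X)\big\}.$$
This is an additive test of covariance type. Its size tends to zero by assumption. By (12), with the choices made in case (i), $\overline{\mathbb P}_\tau(\phi_\tau=1)\to0$.

The sequence $\overline{\mathbb P}_{n/2}$ is contiguous to $\overline{\mathbb P}_\tau$. Indeed, their mixing distributions on the variances differ by $O(w/n)$ in total variation. Given $j$ and the variances, the two laws differ in at most $w$ scalar observations, whose log-likelihood ratio is uniformly tight. Hence $\overline{\mathbb P}_{n/2}(\phi_\tau=1)\to0$.

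The posterior probability of exactly one change within $w$ of $n/2$ is at most $(2w+1)\epsilon+\sum_\tau\phi_\tau$. Since $\epsilon$ is arbitrary, its expectation under $\overline{\mathbb P}_{n/2}$ tends to zero for each fixed $w$. A diagonal argument gives the same conclusion for some $w_n\to\infty$. Finally, choose a component $P_n\in\mathcal A$ of the mixture at which the expectation is no larger than its average. ∎
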